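\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}

\newcommand{\Qset}{\mathbb{Q}}
\newcommand{\Rset}{\mathbb{R}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\PP}{\mathcal{P}}
\DeclareMathOperator{\dep}{dep}
\DeclareMathOperator{\ord}{ord}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\title{Eventual Ranking Functions, Unrolling,\\ and the Order of a Loop}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An eventual linear ranking function proves termination in two phases.
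Some single-path linear constraint loops need more phases, and even with
two variables their number can be exponential in the size of the loop.
We ask how many phases remain if the loop may first be unrolled a fixed
number of times, or if the functions may be piecewise-linear.
We consider loops given by non-strict inequalities in $n$ rational
variables. If such a loop has a multiphase ranking function of any depth,
then all its sufficiently long unrollings have the same minimal depth,
and this depth is at most $n$. The bound is tight. It drops to two when
the update is affine with a diagonalizable matrix.
We also characterize the least number of piecewise-linear phases and show
that only the last one needs to be non-linear. In particular, a
piecewise-linear increasing function can always be replaced by a linear
one, provided the ranking function may be a maximum of affine functions.
Both numbers of phases are computable. It follows that the existence of a
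piecewise-linear ranking function is decidable for these loops.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Termination provers often reduce a program to a collection of
\emph{single-path linear constraint} (SLC) loops. Such a loop, in
$n\ge1$ variables, is a clause
\[
  p(\x)\leftarrow s(\x,\x')\ge 0,\; p(\x'),
  \qquad\text{where}\quad s(\x,\x')=A\x+A'\x'+\bb ,
\]
with $A,A'\in\Qset^{r\times n}$ and $\bb\in\Qset^r$.
A pair $(\x,\x')$ with $s(\x,\x')\ge0$ is a \emph{transition}, and a
\emph{run} is a sequence of states linked by transitions. Variables range
over $\Qset$ unless we say otherwise. The \emph{unrolling} $C^N$ of a loop
$C$ is the SLC loop that relates the two ends of each run of $N\ge1$ steps.

Bagnara and Mesnard~\cite{BM13} introduced \emph{eventual linear ranking
functions}. Here a linear function $f$ increases at every step, and a
second linear function $\rho$ ranks the loop once $f$ has passed a
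threshold. They describe this as an unrolling whose length depends on the
data. Their implementation also leads them to a non-linear increasing
function, the minimum of two linear ones.

Later work extended the notion in a different direction, by adding phases.
Eventual affine ranking functions are the \emph{multiphase ranking
functions} of depth two~\cite{BG17,LH15}. The depth that a loop needs is
not bounded in terms of $n$~\cite{BG17}, and it can be exponential in the
size of the loop already for $n=2$~\cite{Gen26}. By this measure, two
phases cover a very small part of the hierarchy.

We return to the two devices found in~\cite{BM13} and ask:
\emph{how many phases does a loop need if a fixed unrolling comes for
free, or if the functions may be piecewise-linear?}
Both questions are governed by one quantity $\ord(C)$, the \emph{order} of
the loop. It measures how strongly certain polynomial Farkas multipliers
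must vanish at~$1$, and it is finite exactly when $C$ has a multiphase
ranking function. For such loops we prove the following.

\begin{itemize}
\item The minimal depth of $C^N$ is the same for all large $N$. It equals
$\ord(C)$ or $\ord(C)+1$, and it is at most $n$
(Theorem~\ref{thm:unroll}). The bound $n$ is attained.
\item If $n\le2$, or if the update is affine with a diagonalizable matrix,
then all sufficiently long unrollings have an eventual affine ranking
function (Corollary~\ref{cor:two}).
\item For $d\ge1$, $d$ piecewise-linear phases, possibly discontinuous,
suffice if and only if $\ord(C)\le d$. All phases but the last can then be
taken affine (Theorem~\ref{thm:pl}).
\end{itemize}

Section~\ref{sec:cert} defines the order. Sections~\ref{sec:unroll}
and~\ref{sec:pl} treat unrolling and piecewise-linear functions.
Section~\ref{sec:detect} computes both numbers of phases for an arbitrary
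SLC loop. Section~\ref{sec:related} discusses related work, and
Section~\ref{sec:concl} lists some open questions.

\section{Cascades and Certificates}
\label{sec:cert}

It is convenient to describe every phase by an increasing function with
threshold $0$.

\begin{definition}
A \emph{cascade} of length $d\ge0$ for $C$ is a tuple of functions
$f_1,\dots,f_d\colon\Qset^n\to\Qset$ such that every transition
$(\x,\x')$ satisfies
\[
  f_1(\x)\ge0\land\dots\land f_{j-1}(\x)\ge0
  \implies f_j(\x')\ge 1+f_j(\x)
  \qquad(1\le j\le d),
\]
and no transition satisfies $f_1(\x)\ge0\land\dots\land f_d(\x)\ge0$.
The \emph{depth} $\dep(C)$ is the least length of a cascade of affine
functions, or $\infty$ if there is none.
\end{definition}

A function $\rho$ \emph{ranks} a transition if $\rho(\x)\ge0$ and
$\rho(\x)\ge1+\rho(\x')$. It is a \emph{ranking function} if it ranks all
transitions. It is an \emph{eventual ranking function} if it ranks those
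with $f(\x)\ge k$, where $k$ is a constant and $f$ is \emph{increasing},
that is, $f(\x')\ge1+f(\x)$ on all transitions. These give the cascades
$(-1-\rho)$ and $(f-k,-1-\rho)$. Conversely, the negated last function of
a cascade of length one or two is a ranking or an eventual ranking
function. In the same way, a multiphase ranking function
$\langle\rho_1,\dots,\rho_d\rangle$ in the sense of~\cite{BG17} gives the
affine cascade $f_j=-1-\rho_j$, and an affine cascade gives the multiphase
ranking function $\rho_j=-f_j$. So $\dep(C)$ is the usual minimal depth.

\subsection{Polynomial Multipliers}

Let $z$ act on sequences as the shift, $(z\x)_t=\x_{t+1}$, and put
\[
  w=z-1,\qquad M=A+zA'.
\]
Any sequence of states $\x=(\x_t)_{t\ge0}$, whether or not it is a run, has
the sequence of slacks $s=M\x+\bb$, with $s_t=s(\x_t,\x_{t+1})$.
A row $\lambda\in\Qset[z]^r$ is a \emph{syzygy} if $\lambda M=0$.
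Equivalently, $\lambda s$ does not depend on $\x$; it is then the constant
sequence $\lambda(1)\bb$. The \emph{order} of a non-zero polynomial is the
multiplicity of $1$ as a root. Intervals are always real intervals.

\begin{definition}
A \emph{certificate} for $C$ is a syzygy $\lambda$ with $\lambda(1)\bb<0$,
each entry of which is either the zero polynomial or positive on
$(1,\infty)$. Its order is the largest order of a non-zero entry.
The \emph{order} $\ord(C)$ is the least order of a certificate, or $\infty$
if there is none. A \emph{$d$-certificate} is a certificate whose entries
all lie in
\[
  \PP_d=\bigl\{\,q_0+wq_1+\dots+w^dq_d \bigm| q_j\in\Qset_{\ge0}[z]\,\bigr\}.
\]
\end{definition}

A non-zero element of $\PP_d$ is positive on $(1,\infty)$, and its order is
the least $j$ with $q_j\ne0$. Hence a $d$-certificate has order at most
$d$. Multiplication by a non-zero element of $\PP_0=\Qset_{\ge0}[z]$
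preserves certificates, orders, and membership in $\PP_d$.

\begin{example}
\label{ex:run}
Add an oscillating term to the guard of the running example
of~\cite{BM13}:
\[
  p(x,y,u)\leftarrow x+u\ge0,\; x'\le x+y,\; y'\le y-1,\; u'=-u,\;
  p(x',y',u').
\]
The slacks are $x+u$, $x+y-x'$, $y-1-y'$, $u+u'$ and $-u-u'$. The syzygies
are the solutions of
\[
  \lambda_1=w\lambda_2,\qquad \lambda_2=w\lambda_3,\qquad
  \lambda_1=(z+1)(\lambda_5-\lambda_4),
\]
and $\lambda(1)\bb=-\lambda_3(1)$. Thus
$\bigl(w^2(z+1),\,w(z+1),\,z+1,\,0,\,w^2\bigr)$ is a $2$-certificate.
In every certificate, $\lambda_1$ has order exactly $2$ and degree at
least $3$.
\end{example}

\subsection{Farkas' Lemma for Unrolled Loops}

We use Farkas' Lemma and its variants, the transposition theorems of Gordan
and Motzkin, as found in~\cite[Chapter~7]{Sch86}.

\begin{lemma}
\label{lem:farkas}
If $\dep(C^N)\le d$, then $C$ has a $d$-certificate. For $N=1$ it can be
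taken of the form $\sum_{j\le d}w^j\lambda^{(j)}$ with constant rows
$\lambda^{(j)}\ge0$.
\end{lemma}

\begin{proof}
We may assume $d=\dep(C^N)$. Let $f_1,\dots,f_d$ be an affine cascade for
$C^N$. The system
\[
  s(\x_t,\x_{t+1})\ge0\quad(0\le t<N),\qquad f_i(\x_0)\ge0\quad(i<j)
\]
is satisfiable for $j\le d$, by minimality of $d$, and unsatisfiable for
$j=d+1$. Farkas' Lemma turns the conditions on the cascade into identities
in $\x_0,\dots,\x_N$, which therefore hold along every sequence of states.
Writing $F_t=(f_1(\x_t),\dots,f_d(\x_t))^T$ and $W=z^N-1$, they read
\[
  WF=c+TF+\Lambda s,\qquad 0=1+\nu F+\mu s .
\]
Here $c$ is a constant column with entries at least $1$, $T\ge0$ is a
constant strictly lower triangular matrix, $\nu\ge0$ is a constant row, and
the entries of $\Lambda$ and $\mu$ lie in $\PP_0$ and have degree less than
$N$.

Let $e\le d$ be least with $\nu T^e=0$. If $e=0$, then $\mu$ is a
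$0$-certificate. Otherwise put $E=\sum_{k<e}W^{e-1-k}\nu T^k$, so that
$E(WI-T)=W^e\nu$. The first identity gives $W^e\nu F=Ec+E\Lambda s$.
Apply $W^e$ to the second. As $W$ annihilates constants, we obtain
\[
  (E\Lambda+W^e\mu)\,s=-\nu T^{e-1}c<0 .
\]
Since $W=w(1+z+\dots+z^{N-1})$, the entries of $E\Lambda+W^e\mu$ lie in
$\PP_e\subseteq\PP_d$. For $N=1$ this row has the stated form.
\end{proof}

In particular, the loop of Example~\ref{ex:run} has no eventual affine
ranking function, since it has no certificate of degree at most $2$.

\subsection{From Certificates to Functions}

Call $\kappa\in\Qset[z]^r$ \emph{local} if $\kappa M$ is a constant row.
In that case $(\kappa s)_t=[\kappa](\x_t)$, where $[\kappa]$ is the affine
function $\x\mapsto\kappa M\x+\kappa(1)\bb$. For $\theta\in\Qset$ let
$D_\theta\kappa=(\kappa(z)-\kappa(\theta))/(z-\theta)$. If $\kappa$ is
local then so is $D_\theta\kappa$, because
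$(z-\theta)(D_\theta\kappa)M=\kappa M-\kappa(\theta)M$ has degree at most
one. From $\kappa=\kappa(\theta)+(z-\theta)D_\theta\kappa$ we get, for all
$\x,\x'$,
\begin{equation}
\label{eq:horner}
  [\kappa](\x)=\kappa(\theta)\,s(\x,\x')
     +[D_\theta\kappa](\x')-\theta\,[D_\theta\kappa](\x).
\end{equation}
Note that $D_1$ maps $\PP_0$ into $\PP_0$, and hence $\PP_j$ into
$\PP_{j-1}$ for $j\ge1$.

\begin{lemma}
\label{lem:look}
If $C$ has a $d$-certificate, there are affine functions
$f_0=0,f_1,\dots,f_d$ and an integer $L\ge1$ such that every transition of
$C$ satisfies
\begin{equation}
\label{eq:nested}
  f_j(\x')\ge1+f_j(\x)+f_{j-1}(\x)\qquad(1\le j\le d),
\end{equation}
and $f_d(\x)\le-1$ whenever $\x$ starts a run of $L$ steps. The functions
$f_1,\dots,f_d$ form a cascade for every $C^N$ with $N\ge L$. Moreover,
$\dep(C)<\infty$.
\end{lemma}

\begin{proof}
Scale the certificate $\lambda$ so that $\lambda(1)\bb=-1$, and put
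$f_j=-1-[D_1^j\lambda]$. Each $D_1^j\lambda$ has entries in $\PP_d$, so it
is non-negative at $1$. Thus \eqref{eq:horner} with $\theta=1$
gives~\eqref{eq:nested}. The entries of $D_1^d\lambda$ lie in $\PP_0$.
If $L$ exceeds their degrees, then $[D_1^d\lambda](\x_0)$ is a non-negative
combination of the entries of $s_0,\dots,s_{L-1}$. This gives the bound on
$f_d$.

If $f_1,\dots,f_{j-1}$ are non-negative at the start of a run, then
by~\eqref{eq:nested} they remain so, and $f_j$ gains at least $1$ at each
step. So we have a cascade for $C^N$ when $N\ge L$. Finally, $\lambda$ is
also a $d'$-certificate for $d'=\max(d,\deg\lambda)$. For this value we can
take $L=1$, whence $\dep(C)\le d'$.
\end{proof}

The inequalities~\eqref{eq:nested} are those of a nested ranking
function~\cite{LH15}. They hold for $C$ itself, so unrolling serves only to
establish the final bound.

\begin{example}
For the certificate of Example~\ref{ex:run}, before scaling,
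$[D_1\lambda]=2y-1$ and $[D_1^2\lambda]=2x+y$. Indeed $2x+y$ drops by at
least $1$ per step once $y\le0$, and the guards of two successive steps
imply $2x+y\ge0$. So $2x+y$ is an eventual linear ranking function for
$C^2$, with increasing function $-y$ and threshold $0$.
\end{example}

\section{Depth after Unrolling}
\label{sec:unroll}

By Lemmas~\ref{lem:farkas} and~\ref{lem:look}, we must find the least $d$
for which a $d$-certificate exists. We start with loops whose phases
survive every unrolling. An equation counts as two opposite inequalities,
and by its multiplier we mean the difference of their multipliers.

\begin{example}
\label{ex:chain}
For $\ell\ge1$, consider the loop with constraints
\[
  x_\ell\ge0,\qquad x_1'=x_1-1,\qquad x_j'=x_j+x_{j-1}\quad(2\le j\le\ell).
\]
Let $\gamma$ be the multiplier of the guard and $\pi_j$ that of
$x_{j-1}+x_j-x_j'$, reading $x_0$ as $-1$. The syzygies are given by
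$\pi_{j+1}=w\pi_j$ and $\gamma=w^\ell\pi_1$, and a certificate needs
$\pi_1(1)>0$. So $\gamma$ has order exactly $\ell$ in every certificate,
while $\pi_1=1$ gives an $\ell$-certificate. The loop has order $\ell$, and
no unrolling has depth less than $\ell$.

Now add a variable $u$ with $u-2u'=0$, and change the guard to
$x_\ell+u\ge0$. Then $\gamma$ must also be divisible by $2z-1$. The choice
$\pi_1=2z-1$ shows that the order is still $\ell$. But an element of
$\PP_\ell$ of order $\ell$ lies in $w^\ell\PP_0$ and cannot vanish at
$1/2$. So this second loop has no $\ell$-certificate.
\end{example}

\subsection{Modifying a Certificate}

P\'olya's theorem~\cite[Theorem~56]{HLP52}, applied to binary forms, says
that if $q\in\Qset[z]$ is positive on $(0,\infty)$, then
$(1+z)^Lq\in\PP_0$ for all large $L$. (First divide $q$ by the largest
possible power of $z$, then homogenize.)

\begin{lemma}
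\label{lem:polya}
If $q\in\Qset[z]$ is positive on $(1,\infty)$ and has order $m$, then
$hq\in\PP_{m+1}$ for some non-zero $h\in\PP_0$. Hence a certificate of
order $m$ has a multiple that is an $(m+1)$-certificate of order $m$.
\end{lemma}

\begin{proof}
Dividing by $w^m$, we may assume $m=0$. Choose rationals $\varepsilon>0$
and $0<\delta<1$ with $q\ge\varepsilon$ on $[1-\delta,\infty)$.
For $L\ge1$ the polynomial $z^Lq-\varepsilon w$ is positive on this
interval. For large $L$ it is also positive on $(0,1-\delta]$, where
$z^Lq$ tends uniformly to $0$ and $-\varepsilon w\ge\varepsilon\delta$.
By P\'olya's theorem, $(1+z)^{L'}z^Lq\in\PP_0+w\PP_0=\PP_1$ for some $L'$.
For a certificate, multiply by the product of the polynomials $h$ of its
non-zero entries.
\end{proof}

\begin{lemma}
\label{lem:perturb}
Let $\lambda$ be a certificate and $\kappa$ a syzygy. Suppose that
$\kappa_i=0$ whenever $\lambda_i=0$, and that otherwise
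$\kappa_i/\lambda_i$ tends to a finite limit or to $+\infty$ as
$z\downarrow1$. Then there is a rational $\varepsilon>0$ such that, for all
large $L$, $z^L\lambda+\varepsilon\kappa$ is a certificate with the same
support as $\lambda$. No entry has larger order than in $\lambda$, and the
entries for which the limit is $+\infty$ have smaller order.
\end{lemma}

\begin{proof}
Fix $L_0\ge\deg\kappa$. For $\lambda_i\neq0$, the function
$\kappa_i/(z^{L_0}\lambda_i)$ is continuous on $(1,\infty)$ and bounded
below near both ends. So for small $\varepsilon>0$ we have
$\varepsilon\kappa_i\ge-\frac12z^{L_0}\lambda_i$ on $(1,\infty)$ for all
$i$, and also $(\lambda(1)+\varepsilon\kappa(1))\bb<0$. For $L\ge L_0$ it
follows that $z^L\lambda_i+\varepsilon\kappa_i\ge\frac12\lambda_i$ on
$(1,\infty)$. The claims on orders follow by dividing by $\lambda_i$ and
letting $z\downarrow1$.
\end{proof}

\subsection{The Dimension Bound}

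The next proof shows that each unit of order that cannot be removed
accounts for one dimension of the state space.

\begin{proposition}
\label{prop:dim}
A loop in $n$ variables that has a certificate has an $n$-certificate.
\end{proposition}

\begin{proof}
Let $I$ be the support of some certificate. Among the certificates with
support $I$, choose $\lambda$ so that the sum of the orders $m_i$ of its
entries $\lambda_i$, $i\in I$, is least. Put $m=\max_{i\in I}m_i$. Let
$\mathcal L$ be the module of rows $\alpha\in\Qset[z]^r$ such that
$\alpha_i=0$ for $i\notin I$ and $w^{m_i}$ divides $\alpha_i$ for $i\in I$.
Define spaces of constant rows
\[
  V_j=\bigl\{\,v\in\Qset^n \bigm|
     w^jv=\alpha M\text{ for some $\alpha\in\mathcal L$ with }
     \deg\alpha<j\,\bigr\}.
\]
Then $V_0=\{0\}$, and multiplying $\alpha$ by $w$ shows that
$V_{j-1}\subseteq V_j$.

We claim that this inclusion is strict for $1\le j\le m$. Write
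$\lambda=\alpha+w^j\beta$ with $\deg\alpha<j$. Then $\alpha\in\mathcal L$,
and $\beta=D_1^j\lambda$ is local. With $v=-\beta M$ we have
$\alpha M=w^jv$, so $v\in V_j$. Suppose that $v\in V_{j-1}$, say
$w^{j-1}v=\tilde\alpha M$ with $\tilde\alpha\in\mathcal L$ and
$\deg\tilde\alpha<j-1$. Then
\[
  \kappa=\tilde\alpha+w^{j-1}\beta
\]
is a syzygy that vanishes outside $I$. If $m_i<j$, then $w^{m_i}$ divides
$\kappa_i$. If $m_i\ge j$, then $\alpha_i=\tilde\alpha_i=0$ by degree, so
$\kappa_i=\lambda_i/w$. The second case occurs because $j\le m$.
Lemma~\ref{lem:perturb} now lowers the sum of the orders, a contradiction.
This proves the claim, and so $m\le\dim V_m\le n$.

If $m<n$, Lemma~\ref{lem:polya} finishes the proof. Suppose that $m=n$, so
that $V_n=\Qset^n$. Let $\chi$ be the row with entry $1$ where $m_i=n$ and
$0$ elsewhere. Choose $\alpha,\alpha'\in\mathcal L$ of degree less than $n$
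with $\alpha M=w^n\chi A$ and $\alpha'M=w^n\chi A'$. Then
\[
  \kappa=w^n\chi-\alpha-z\alpha'
\]
is a syzygy in $\mathcal L$, and $\kappa_i=w^n$ whenever $m_i=n$. Consider
the certificate $z^L\lambda+\varepsilon\kappa$ of Lemma~\ref{lem:perturb}.
When $m_i=n$, its entry is $w^n(z^Lq_i+\varepsilon)$, where
$q_i=\lambda_i/w^n$ is positive on some interval $[1-\delta,\infty)$.
For large $L$ the factor $z^Lq_i+\varepsilon$ is therefore positive on all
of $(0,\infty)$, and P\'olya's theorem applies to it. The other non-zero
entries have order less than $n$, and Lemma~\ref{lem:polya} applies to
them. A common multiplier from $\PP_0$ thus brings all entries into
$\PP_n$.
\end{proof}

\begin{theorem}
\label{thm:unroll}
Let $C$ be an SLC loop in $n$ variables, and let
$\dep^*(C)=\min_{N\ge1}\dep(C^N)$.
\begin{enumerate}
\item $\dep^*(C)\le d$ if and only if $C$ has a $d$-certificate. Moreover,
$\dep(C^N)=\dep^*(C)$ for all sufficiently large $N$.
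\item If one of $\dep(C)$, $\dep^*(C)$ and $\ord(C)$ is finite, then all
three are, and
\[
  \ord(C)\le\dep^*(C)\le\min\bigl(\ord(C)+1,\;n\bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Lemmas~\ref{lem:farkas} and~\ref{lem:look} give the first part and show
that $\dep(C)$ is finite exactly when $\dep^*(C)$ is. A $d$-certificate has
order at most $d$, which gives the lower bound. The upper bounds are
Lemma~\ref{lem:polya} and Proposition~\ref{prop:dim}.
\end{proof}

The first loop of Example~\ref{ex:chain} has $\dep^*(C)=\ord(C)=n$, and the
second has $\dep^*(C)=\ord(C)+1$. So none of the bounds can be improved.

\begin{remark}
The bound $n$ carries over to integer variables. If the integer
transitions of $C$ have a multiphase ranking function, then so does their
convex hull, viewed as a rational SLC loop~\cite{BG17}. Every integer run
is a run of that loop. Hence all sufficiently long unrollings of the
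integer loop have a multiphase ranking function of depth at most $n$.
\end{remark}

\subsection{Affine Updates}

\begin{proposition}
\label{prop:affine}
Let $C$ have guard $H\x+\mathbf h\ge0$ and update $\x'=U\x+\mathbf u$.
Let $\ell$ be the size of the largest Jordan block of $U$ for the
eigenvalue $1$, with $\ell=0$ if there is none. If $\dep(C)<\infty$, then
$\ord(C)\le\ell$, and hence $\dep^*(C)\le\ell+1$.
\end{proposition}

\begin{proof}
A syzygy is a row $(\gamma,\pi^+,\pi^-)$ with
$\gamma H+(\pi^+-\pi^-)(zI-U)=0$. Take a certificate, and add $1$ to all
entries of $\pi^+$ and $\pi^-$. The result is a certificate in which these
entries have order $0$.

The minimal polynomial of $U$ is $w^\ell q$ with $q(1)\ne0$. Put
$\psi=w^\ell q^2$. Since $\psi(U)=0$, we have $\psi(z)I=\Psi(z)(zI-U)$ for
a polynomial matrix $\Psi$. Let $\chi$ be the row with entry $1$ on the
support of $\gamma$ and $0$ elsewhere. Then $(\psi\chi,-\chi H\Psi,0)$ is a
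syzygy, and Lemma~\ref{lem:perturb} applies to it because $\psi\ge0$ on
$(1,\infty)$. In the resulting certificate the update entries have order
$0$. The non-zero guard entries are at least $\varepsilon\psi$ on
$(1,\infty)$, so they have order at most $\ell$.
\end{proof}

\begin{corollary}
\label{cor:two}
Let $C$ have a multiphase ranking function of any depth. Suppose that
$n\le2$, or that the update is affine with a matrix diagonalizable over
$\mathbb C$. Then $C^N$ has an eventual affine ranking function, with a
linear increasing function, for all sufficiently large $N$.
\end{corollary}

The unrolling may have to be exponentially long in the size of the loop.

\begin{example}
\label{ex:long}
Let $\varepsilon=2^{-k}$ and let $C$ have the constraints
\[
  y\ge1,\quad y\le x\le48y,\quad
  x'=(1+\varepsilon)x,\quad y'=(1+2\varepsilon)y .
\]
The ratio $x/y$ shrinks by a fixed factor at each step, so $\dep^*(C)=0$.
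Let $N\le2^k$. Then $C^N$ is given by $y\ge1$, $\gamma y\le x\le48y$,
$x'=\alpha x$, $y'=\beta y$, where $\alpha=(1+\varepsilon)^N<3$,
$\alpha\le\beta\le\alpha^2$ and $\gamma\le\alpha$. In particular
$\beta-1\le4(\alpha-1)$. The slacks of the sequence $(48\alpha^t,\beta^t)$
for this loop therefore satisfy $(w^js)_0\ge0$ for $j=0,1,2$. This excludes
a certificate as in the last sentence of Lemma~\ref{lem:farkas} with $d=2$.
Hence $\dep(C^N)>2$.
\end{example}

\section{Piecewise-Linear Functions}
\label{sec:pl}

A function is \emph{piecewise-linear} if its domain has a finite partition
into \emph{pieces}, each defined by strict and non-strict linear
inequalities, on which it is affine. Continuity is not required. In a
piecewise-linear cascade all coefficients are rational.

\begin{example}
The second loop of Example~\ref{ex:chain}, for $\ell=1$, is
\[
  p(x,u)\leftarrow x+u\ge0,\; x'=x-1,\; u'=u/2,\; p(x',u').
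\]
No unrolling of it has an affine ranking function. Yet $\max(x,x+u)$ is a
ranking function, because $x'+u'$ is one less than the average of $x$ and
$x+u$.
\end{example}

\subsection{Construction}

The averaging in this example works in general.

\begin{proposition}
\label{prop:min}
If $d\ge1$ and $\ord(C)\le d$, then $C$ has a cascade of length $d$ whose
first $d-1$ functions are affine and whose last function is a minimum of
finitely many affine functions.
\end{proposition}

\begin{proof}
Take a certificate whose non-zero entries are $w^{m_i}q_i$ with $m_i\le d$
and $q_i(1)>0$. There is a rational $\theta\in[0,1)$ such that all $q_i$
are positive on $(\theta,\infty)$. Put $\tilde z=(z-\theta)/(1-\theta)$, so
that $\tilde z-1=w/(1-\theta)$. Let $\tilde\PP_j$ be $\PP_j$ with
$\tilde z$ in place of $z$. By P\'olya's theorem in the variable
$\tilde z$, multiplying by a power of $1+\tilde z$ and scaling gives a
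certificate $\lambda$ with entries in $\tilde\PP_d$ and
$\lambda(1)\bb=-1$.

The operator $D_1$ is the same in both variables up to a positive factor.
So every $D_1^j\lambda$ is non-negative at $1$, and the functions
$f_j=-1-[D_1^j\lambda]$ satisfy~\eqref{eq:nested} as before. Also,
$\kappa=D_1^d\lambda$ has entries in $\tilde\PP_0$, which means that
$(D_\theta^k\kappa)(\theta)\ge0$ for all $k\ge0$. Put
$h_k=(1-\theta)^k[D_\theta^k\kappa]$. By~\eqref{eq:horner}, every
transition satisfies
\[
  h_{k+1}(\x')\le\theta\,h_{k+1}(\x)+(1-\theta)\,h_k(\x).
\]
Choose $K\ge0$ with $D_\theta^{K+1}\kappa=0$. Then $h_{K+1}=0$, so
$h_K(\x)\ge0$ on every transition. Define
\[
  \varphi_k=h_k+\frac{K-k}{1-\theta}\quad(0\le k\le K),
  \qquad \rho=\max_{0\le k\le K}\varphi_k .
\]
On every transition we have $\rho(\x)\ge0$ and, for $k<K$,
\[
  \varphi_{k+1}(\x')\le
  \theta\,\varphi_{k+1}(\x)+(1-\theta)\,\varphi_k(\x)-1\le\rho(\x)-1 .
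\]
Since $\varphi_0+f_d$ is constant, \eqref{eq:nested} also gives
$\varphi_0(\x')\le\rho(\x)-1$ whenever $f_{d-1}(\x)\ge0$. Thus
$(f_1,\dots,f_{d-1},-1-\rho)$ is a cascade.
\end{proof}

\subsection{Deleting Constraints}

For the converse we delete constraints that can be made arbitrarily slack,
without increasing the number of phases, until a certificate can be
assembled from the rest. Fix $d\ge1$. In this subsection and the next,
states range over $\Rset^n$.

A set or function is \emph{semilinear} if it, or its graph, is defined by a
Boolean combination of linear inequalities with real coefficients.
By Fourier--Motzkin elimination, quantifiers may be used in such
definitions, and semilinear functions are piecewise-linear. The induction
needs a weaker notion than that of a cascade, one that allows a bounded
delay between phases.

\begin{definition}
The loop $C$ is \emph{$d$-layered} if there are an integer $L$ and
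semilinear sets $B_0=\Rset^n$ and $B_j\subseteq G_j$ ($1\le j\le d$), all
closed under taking successors, such that, for $1\le j\le d$:
\begin{enumerate}
\item[(L1)] every run of $L$ steps that starts in $B_{j-1}$ ends in $G_j$;
\item[(L2)] some semilinear function
$\rho_j\colon G_j\setminus B_j\to\Rset_{\ge0}$ drops by at least $1$ on
each transition within $G_j\setminus B_j$;
\item[(L3)] no run of $L$ steps starts in $B_d$.
\end{enumerate}
\end{definition}

A $d$-layered loop has no infinite real run. A loop with a piecewise-linear
cascade of length $d$ is $d$-layered. Indeed, the formulas that define the
cascade also define one over $\Rset$, since a sentence of linear arithmetic
with rational coefficients has the same truth value over $\Qset$ and
$\Rset$. We may then take $B_j=\{f_1\ge0,\dots,f_j\ge0\}$, $G_j=B_{j-1}$,
$\rho_j=-f_j$ and $L=1$.

\begin{definition}
A \emph{$d$-direction} for $C$ consists of a real $\zeta\ge1$ and vectors
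$\vv_0,\dots,\vv_k\in\Rset^n$, with $\vv_i=0$ for $i>k$, such that
\[
  \sigma_i:=(A+\zeta A')\vv_i+A'\vv_{i+1}\ge0\quad\text{for all $i\ge0$},
  \qquad \sigma_e\ne0,
\]
where $e=d$ if $\zeta=1$, and $e=0$ if $\zeta>1$.
\end{definition}

\begin{lemma}
\label{lem:delete}
Let $C$ be $d$-layered and have a $d$-direction. Then the loop $C'$
obtained by deleting the constraints at which $\sigma_e$ is positive is
$d$-layered.
\end{lemma}

\begin{proof}
\emph{Lifting runs.}
For $X=(X_0,\dots,X_k)$ put $YX=\sum_iX_i\vv_i$ and
$(JX)_i=\zeta X_i+X_{i-1}$, with $X_{-1}=0$. Then
\[
  s(\x+YX,\;\x'+YJX)=s(\x,\x')+\sum\nolimits_iX_i\sigma_i .
\]
If $X\ge0$, then $J^tX\ge X$. So for every finite run $(\x_t)$ of $C'$, the
states $\x_t+YJ^tX$ form a run of $C$ as soon as $X\ge0$ and $X_e$ is large
enough.

\emph{Limits.}
We write ``for large $X_{\ge a}$'' for the sequence of quantifiers ``for
all sufficiently large $X_a$, for all sufficiently large $X_{a+1}$, \dots,
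for all sufficiently large $X_k$''. On semilinear properties this operation
preserves semilinearity and commutes with Boolean connectives. An affine
function of $X$ that involves some $X_i$ with $i\ge a$ has, for large
$X_{\ge a}$, the sign of its last non-zero coefficient. Substituting $JX$
for $X$ changes neither the position nor the sign of that coefficient.
Hence, for a semilinear property $P$ and fixed $X_{<a}$,
\begin{equation}
\label{eq:germ}
  P(JX)\text{ for large }X_{\ge a}
  \iff P(X')\text{ for large }X'_{\ge a},
  \quad\text{where }X'_{<a}=(JX)_{<a}.
\end{equation}

\emph{The new layers.}
For $0\le j\le d$ let $a_j=j$ if $\zeta=1$, and $a_j=0$ if $\zeta>1$.
Note that $a_j\le e\le k$. Let $B'_j$ be the set of $\x$ such that, for
some $X_{<a_j}\ge0$, we have $\x+YX\in B_j$ for large $X_{\ge a_j}$.
For $j\ge1$, let $R_j(\x)$ be the set of reals $\tau$ such that, for some
$X_{<a_j}\ge0$,
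\[
  \x+YX\in G_j\setminus B_j\quad\text{and}\quad\rho_j(\x+YX)\le\tau
  \qquad\text{for large }X_{\ge a_j}.
\]
Put $G'_j=B'_j\cup\{\x\mid R_j(\x)\ne\emptyset\}$, and
$\rho'_j(\x)=\inf R_j(\x)\ge0$ on $G'_j\setminus B'_j$. All these objects
are semilinear, and $B'_0=\Rset^n$.

Let $(\x,\x')$ be a transition of $C'$. Lifting it and
using~\eqref{eq:germ}, we see that $\x\in B'_j$ implies $\x'\in B'_j$.
Likewise, $\tau\in R_j(\x)$ implies that $\x'\in B'_j$ or
$\tau-1\in R_j(\x')$. So the new sets are closed under successors, and (L2)
holds. Lifting runs of $L$ steps gives (L3).

\emph{Bounded delay.}
It remains to prove (L1). Let $L'$ be $L$ plus the largest number of pieces
of any $\rho_j$. Take a run $\x_0,\dots,\x_{L'}$ of $C'$ with
$\x_0\in B'_{j-1}$. Put $a=a_{j-1}$ and fix a witness $X_{<a}$ of this
membership. For large $X_{\ge a}$, the states $\y_t=\x_t+YJ^tX$ form a run
of $C$ that starts in $B_{j-1}$, so $\y_t\in G_j$ for $t\ge L$. Observe
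that a property that holds for large $X_{\ge a}$ also holds for large
$X_{\ge a_j}$, after fixing a large $X_{j-1}\ge0$ in the case $\zeta=1$.

If $\y_{L'}\in B_j$ for large $X_{\ge a}$, this observation
and~\eqref{eq:germ} give $\x_{L'}\in B'_j\subseteq G'_j$. Otherwise, for
large $X_{\ge a}$, each of $\y_L,\dots,\y_{L'}$ lies in $G_j\setminus B_j$,
and in a fixed piece of $\rho_j$. Two of them, $\y_t$ and $\y_{t'}$ with
$t<t'$, lie in the same piece. Let $h$ be the affine function that equals
$\rho_j$ there, and write $h(\x+YX)=h(\x)+\sum_i\alpha_iX_i$.

We claim that $\alpha_i=0$ for all $i\ge a_j$. If not, let $i\ge a_j$ be
the last index with $\alpha_i\ne0$. Since $h(\y_t)\ge0$, we have
$\alpha_i>0$. As a function of $X$, the difference $h(\y_{t'})-h(\y_t)$ has
last non-zero term
\[
  (\zeta^{t'}-\zeta^t)\,\alpha_iX_i\quad\text{if }\zeta>1,
  \qquad
  (t'-t)\,\alpha_iX_{i-1}\quad\text{if }\zeta=1 .
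\]
In the second case $i-1\ge j-1=a$. So in both cases the difference is
positive for large $X_{\ge a}$, contrary to (L2) for $C$. This proves the
claim.

Thus $h(\y_t)$ depends only on $X_{<a_j}$. By the observation
and~\eqref{eq:germ}, $R_j(\x_t)$ is non-empty. Hence $\x_t\in G'_j$, and so
$\x_{L'}\in G'_j$.
\end{proof}

\subsection{Assembling a Certificate}

We need two facts of a standard kind, whose proofs we include. The first is
a one-variable local-global principle in the spirit
of~\cite{Don23,EMT03}. A row is called positive when all its entries are.

\begin{lemma}
\label{lem:glue}
Let $\Gamma$ be a matrix over $\Qset[z]$, let $\mathcal M$ be the module
generated by its rows, and let $\theta\in\Qset$. Suppose that
$\Gamma(\zeta)\sigma\ne0$ for all real $\zeta>\theta$ and all non-zero real
$\sigma\ge0$. Then some row of $\mathcal M$ is positive on
$(\theta,\infty)$. If $\mu\in\mathcal M$ is positive just to the right of
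$\theta$, this row can be chosen congruent to $\mu$ modulo any given power
of $z-\theta$.
\end{lemma}

\begin{proof}
Translate so that $\theta=0$. Gordan's theorem holds over any ordered
field: either $c\Gamma>0$ for some row $c$, or $\Gamma\sigma=0$ for some
non-zero $\sigma\ge0$. Order $\Qset(z)$ by the sign near $+\infty$. The
second alternative, evaluated at a large $\zeta$, would contradict the
hypothesis. Clearing denominators by a square, we get
$\kappa_\infty\in\mathcal M$ that is positive on some interval
$[R,\infty)$. Ordering $\Qset(z)$ by the sign just to the right of $0$
provides $\mu$ in the same way, if it is not given. Let $\mu$ be positive
on $(0,3\delta]$. We may take $0<\delta<R$, both rational.

For each $\zeta\in[\delta,R+2]$, Gordan's theorem gives a real row $c$ with
$c\Gamma>0$ at $\zeta$, and hence near $\zeta$. A partition of unity
combines these into a continuous row $c$ with $c\Gamma>0$ on the whole
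interval. Approximating $c$ uniformly by rational polynomials, we get
$\kappa_1\in\mathcal M$ that is positive on $[\delta,R+2]$. For large $L$,
the row
\[
  \kappa=\kappa_1+\bigl(z/(R+1)\bigr)^L\kappa_\infty
\]
is positive on $[\delta,\infty)$. Indeed, the second term is uniformly
small on $[\delta,R]$, both terms are positive on $[R,R+2]$, and the second
dominates on $[R+2,\infty)$.

In the same way, $\mu+(z/2\delta)^{L'}\kappa$ is positive on
$[\delta,\infty)$ for large $L'$. On $(0,\delta]$ the entries of $\mu$ are
at least $\eta z^D$ for some $\eta>0$ and $D$, whereas
$(z/2\delta)^{L'}\le2^{-L'}(z/\delta)^D$ for $L'\ge D$. So for all large
$L'$ the sum is positive there too.
\end{proof}

For $\zeta\ge1$, let $\mathcal E_\zeta$ be the space of real sequences
annihilated by a power of $z-\zeta$. These are the sequences $q(t)\zeta^t$
with $q$ a polynomial.

\begin{lemma}
\label{lem:solve}
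If $\sigma\in\mathcal E_\zeta^r$ satisfies $\lambda\sigma=0$ for every
syzygy $\lambda$, then $\sigma=M\y$ for some $\y\in\mathcal E_\zeta^n$.
\end{lemma}

\begin{proof}
Every non-zero polynomial acts surjectively on $\mathcal E_\zeta$, because
$z-\zeta$ does and a polynomial that does not vanish at $\zeta$ acts
invertibly. Write $M=PSQ$ with $P,Q$ invertible over $\Qset[z]$ and $S$ in
Smith normal form. We must solve $S(Q\y)=P^{-1}\sigma$. The equations with
a non-zero diagonal entry are solvable by surjectivity. For a zero row of
$S$, the corresponding row of $P^{-1}$ is a syzygy, so the equation reads
$0=0$.
\end{proof}

For such a $\y$, the vectors $\vv_i=((z-\zeta)^i\y)_0$ vanish for large $i$
and satisfy
\begin{equation}
\label{eq:dir}
  (A+\zeta A')\vv_i+A'\vv_{i+1}=\bigl((z-\zeta)^i\sigma\bigr)_0 .
\end{equation}

\begin{lemma}
\label{lem:alt}
If $C$ has neither a $d$-direction nor an infinite real run, then
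$\ord(C)\le d$.
\end{lemma}

\begin{proof}
Expand each syzygy as $\mu=\sum_jw^j\mu^{(j)}$, and let $Z$ be the rational
vector space of the tuples $(\mu^{(0)},\dots,\mu^{(d)})$. We claim that
some syzygy satisfies
\[
  \mu^{(0)},\dots,\mu^{(d-1)}\ge0,\qquad \mu^{(d)}>0,\qquad
  \mu^{(0)}\bb<0 .
\]
If not, Motzkin's theorem gives columns $\tau_0,\dots,\tau_d\ge0$ and a
scalar $\eta\ge0$, with $(\tau_d,\eta)\ne0$, such that
$(\tau_0-\eta\bb,\tau_1,\dots,\tau_d)$ is orthogonal to $Z$. Let $\sigma$
be the sequence $t\mapsto\sum_j\binom tj\tau_j-\eta\bb$. Orthogonality says
that $(\lambda\sigma)_0=0$ for every syzygy $\lambda$. As $z^t\lambda$ is
also a syzygy, $\lambda\sigma=0$. By Lemma~\ref{lem:solve}, $\sigma=M\y$
with $\y\in\mathcal E_1^n$. If $\eta>0$, then $\y/\eta$ is an infinite run.
If $\eta=0$, then $\tau_d\neq0$ and \eqref{eq:dir} gives a $d$-direction
with $\zeta=1$. Both are excluded, which proves the claim. The entries of
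$\mu$ have order at most $d$ and are positive just to the right of $1$.

Let the rows of $\Gamma$ generate the module of syzygies. Suppose that
$\Gamma(\zeta)\tau=0$ with $\zeta>1$ and $\tau\ge0$ non-zero. Then
Lemma~\ref{lem:solve} applies to the sequence $t\mapsto\zeta^t\tau$, and
\eqref{eq:dir} gives a $d$-direction, which is excluded. So
Lemma~\ref{lem:glue}, with $\theta=1$, gives a syzygy that is positive on
$(1,\infty)$ and congruent to $\mu$ modulo $w^{d+1}$. It is a certificate
of order at most $d$.
\end{proof}

\begin{theorem}
\label{thm:pl}
For an SLC loop $C$ and $d\ge1$, the following are equivalent:
\begin{enumerate}
\item $C$ has a piecewise-linear cascade of length $d$;
\item $\ord(C)\le d$;
\item $C$ has a cascade $f_1,\dots,f_d$ in which $f_1,\dots,f_{d-1}$ are
affine and $f_d$ is a minimum of finitely many affine functions.
\end{enumerate}
If these conditions hold for some $d$, they hold for $d=n$.
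\end{theorem}

\begin{proof}
Proposition~\ref{prop:min} shows that (2) implies (3), which clearly
implies (1). For the remaining implication we show, by induction on the
number $r$ of constraints, that every $d$-layered loop has order at most
$d$. Such a loop has no infinite real run, so $r\ge1$. If it has no
$d$-direction, Lemma~\ref{lem:alt} applies. Otherwise
Lemma~\ref{lem:delete} gives a $d$-layered loop with a proper subset of the
constraints. By induction that loop has a certificate of order at most $d$,
which we pad with zeros. The last sentence follows from
Theorem~\ref{thm:unroll}.
\end{proof}

The cases $d=1$ and $d=2$, together with Proposition~\ref{prop:affine},
give the following.

\begin{corollary}
Let $C$ be an SLC loop.
\begin{enumerate}
\item If $C$ has a piecewise-linear ranking function, then it has one that
is a maximum of finitely many affine functions. Such a function exists
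whenever $\dep(C)<\infty$ and the update is affine with a diagonalizable
matrix.
\item If $C$ has an eventual ranking function $\rho$ with increasing
function $f$, both piecewise-linear, then it has such a pair in which $f$
is linear and $\rho$ is a maximum of finitely many affine functions.
\end{enumerate}
\end{corollary}

\section{Detection}
\label{sec:detect}

Trying $N=1,2,\dots$ in turn cannot show that no unrolling has depth $d$.
We search for a $d$-certificate instead. One exists if and only if the
homogeneous system
\begin{equation}
\label{eq:sys}
  \sum\nolimits_{j=0}^dw^jq_jM=0,\qquad q_0\bb+a+w(a^+-a^-)=0
\end{equation}
has a solution with $q_0,\dots,q_d\in\PP_0^r$, with $a,a^+,a^-\in\PP_0$,
and with $a\ne0$. Indeed, for $\lambda=\sum_jw^jq_j$ the second equation
gives $\lambda(1)\bb=-a(1)<0$. Conversely, given a $d$-certificate, take
the constant $a=-q_0(1)\bb$. Then $w$ divides $q_0\bb+a$, and the quotient
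is a difference of two elements of $\PP_0$. Algorithm~\ref{alg} discards
unknowns that are forced to vanish.

\begin{algorithm}[ht]
\caption{Existence of an unrolling of depth at most $d$}
\label{alg}
\begin{algorithmic}[1]
\REQUIRE An SLC loop $C$ and an integer $d\ge0$
\ENSURE Returns \TRUE\ if and only if $\dep^*(C)\le d$
\STATE $S\gets$ the set of scalar unknowns of~\eqref{eq:sys}
\WHILE{$a\in S$}
  \STATE $\Gamma\gets$ a matrix whose rows generate the solutions
    of~\eqref{eq:sys} in $\Qset[z]^S$, the other unknowns being $0$
  \IF{$\Gamma(\zeta)\sigma=0$ for some real $\zeta>0$ and non-zero real
    $\sigma\ge0$}
    \STATE remove from $S$ an unknown at which such a $\sigma$ is positive
  \ELSE
    \RETURN \TRUE
  \ENDIF
\ENDWHILE
\RETURN \FALSE
\end{algorithmic}
\end{algorithm}

\begin{theorem}
\label{thm:detect}
The values $\dep^*(C)$ and $\ord(C)$ are computable from the SLC loop $C$.
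In particular, it is decidable whether some unrolling of $C$ has an
eventual affine ranking function with a linear increasing function, and
whether $C$ has a piecewise-linear ranking function.
\end{theorem}

\begin{proof}
Step~3 is a Smith normal form computation. Steps~4 and~5 require deciding
existential sentences over the reals. As $S$ shrinks, the algorithm stops.

Every solution $q$ of~\eqref{eq:sys} over $\PP_0$ vanishes outside $S$ at
all times. Indeed, $\Gamma(\zeta)\sigma=0$ implies $q(\zeta)\sigma=0$, and
a non-zero element of $\PP_0$ is positive at $\zeta$. So the answer
\textbf{false} is correct. If the answer is \textbf{true},
Lemma~\ref{lem:glue} with $\theta=0$ gives a solution whose entries in $S$
are positive on $(0,\infty)$. By P\'olya's theorem, a multiple of it is a
solution over $\PP_0$ with support $S$, and $a\in S$.

By Lemma~\ref{lem:polya}, $\ord(C)\le d$ if and only if there is a
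$(d+1)$-certificate of order at most $d$. This means a solution
of~\eqref{eq:sys} for $d+1$, as above, in which $q_{d+1,i}=0$ whenever
$q_{0,i}=\dots=q_{d,i}=0$. Run the algorithm for $d+1$, and also remove
$q_{d+1,i}$ from $S$ as soon as $q_{0,i},\dots,q_{d,i}$ have all been
removed. Solutions of the required kind still vanish outside $S$, and any
solution with support exactly $S$ is of that kind. So the same argument
applies.

By Theorem~\ref{thm:unroll}, testing $d=0,\dots,n$ determines both values.
The two problems in the statement ask whether $\dep^*(C)\le2$ and whether
$\ord(C)\le1$.
\end{proof}

After a positive answer, a certificate can be found by enumeration.
Lemma~\ref{lem:look} and Proposition~\ref{prop:min} turn it into explicit
functions. We make no claim of efficiency. With $d$ in the input, deciding
$\dep^*(C)\le d$ is coNP-hard: for $d=n$ it is the existence problem for
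multiphase ranking functions, which is coNP-complete~\cite{ZZG26}.

\section{Related Work}
\label{sec:related}

Multiphase and nested ranking functions are due to Leike and
Heizmann~\cite{LH15}. Ben-Amram and Genaim~\cite{BG17} proved them equally
powerful for SLC loops, which gives a polynomial-time test for each fixed
depth. Ben-Amram, Dom\'enech and Genaim~\cite{BDG19} characterized depth by
a linear system on iterated displacements. The case $N=1$ of
Lemma~\ref{lem:farkas} is a dual form of their characterization.

The existence problem without a bound on the depth was settled recently.
Genaim~\cite{Gen26} treats affine loops and proves the exponential lower
bound on depth quoted in the introduction. Zhao, Zhao and Gan~\cite{ZZG26}
prove coNP-completeness for all SLC loops, using polynomial certificates.
They also turn a cover by $k$ affine rankings into a multiphase ranking
function of depth at most $3^k$. Further, they decide whether run lengths
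are uniformly bounded, which is our case $\dep^*(C)=0$; see
also~\cite{FGGL26}. We therefore claim neither the idea of polynomial
certificates nor the decidability of $\dep(C)<\infty$ and $\dep^*(C)=0$.
To our knowledge, what is new is the use of the order of vanishing to count
phases. It yields the stabilization of depth under unrolling, the bounds
$n$ and $\ell+1$, which do not depend on the size of the coefficients, and
the exact count of Theorem~\ref{thm:pl}.

An early precedent for Lemma~\ref{lem:look} is due to Bozga, Iosif and
Kone\v{c}n\'y~\cite{BIK12}. They show that a terminating octagonal loop has
a linear ranking function once it is restricted to states that start a
sufficiently long run.

Karimov, Ouaknine and Worrell~\cite{KOW26} decide termination of SLC loops
over the reals and the rationals. Over the reals they obtain a complete
class of ranking functions from ratios of affine functions on ordered
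regions, so they also cover terminating loops of infinite order. Their test
for polynomial runs rests on a dimension count related to the one in
Proposition~\ref{prop:dim}. Eliminating directions along which a loop
expands is central to both~\cite{Gen26} and~\cite{KOW26}.
Lemma~\ref{lem:delete} is of this kind, and in addition keeps track of the
number of piecewise-linear phases.

Piecewise-linear ranking functions are synthesized by abstract
interpretation in~\cite{Urb13} and from templates of a given size
in~\cite{LH15}. The survey~\cite[Section~4.3]{BGOW25} reports no complexity
results for them on linear constraint loops. Theorem~\ref{thm:detect} needs
no bound on the number of pieces. Its algorithm applies the local-global
method for positive polynomial solutions of homogeneous linear equations,
developed by Einsiedler, Mouat and Tuncel~\cite{EMT03} and by
Dong~\cite{Don23}.

\section{Conclusion and Future Work}
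\label{sec:concl}

However many phases a multiphase ranking function of a rational SLC loop
requires, at most $n$ of them survive a long enough unrolling or the
passage to piecewise-linear functions. For loops in two variables, and for
diagonalizable affine updates, the two-phase scheme of Bagnara and Mesnard
combined with unrolling is as strong as the whole multiphase hierarchy.

Several questions remain. Example~\ref{ex:long} gives an exponential lower
bound on the necessary unrolling, and we have no matching upper bound.
We have not bounded the number of affine functions in
Proposition~\ref{prop:min}, nor determined the exact complexity of
detection. Finally, consider the loops that have a piecewise-linear
increasing function together with an \emph{affine} eventual ranking
function. By Theorem~\ref{thm:pl}, they include all loops of order at most
one (take $\rho=0$), and they all have order at most two. We do not know
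which loops of order two belong to this class.

\begin{thebibliography}{99}

\bibitem{BM13}
R.~Bagnara and F.~Mesnard.
Eventual linear ranking functions.
In \emph{PPDP}, pages 229--238, 2013. arXiv:1306.1901.

\bibitem{BDG19}
A.~M. Ben-Amram, J.~J. Dom\'enech, and S.~Genaim.
Multiphase-linear ranking functions and their relation to recurrent sets.
In \emph{SAS}, 2019. arXiv:1811.07340.

\bibitem{BG17}
A.~M. Ben-Amram and S.~Genaim.
On multiphase-linear ranking functions.
In \emph{CAV}, 2017. arXiv:1703.07547.

\bibitem{BGOW25}
A.~M. Ben-Amram, S.~Genaim, J.~Ouaknine, and J.~Worrell.
Termination analysis of linear-constraint programs.
arXiv:2509.06752, 2025.

\bibitem{BIK12}
M.~Bozga, R.~Iosif, and F.~Kone\v{c}n\'y.
Deciding conditional termination.
In \emph{TACAS}, 2012.

\bibitem{Don23}
R.~Dong.
Solving homogeneous linear equations over polynomial semirings.
In \emph{STACS}, 2023.

\bibitem{EMT03}
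M.~Einsiedler, R.~Mouat, and S.~Tuncel.
When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive
element?
\emph{Monatshefte f\"ur Mathematik}, 140, 2003.

\bibitem{FGGL26}
F.~Frohn, J.~Giesl, P.~Giesl, and N.~Lommen.
On deciding constant runtime of linear loops.
arXiv:2601.08492, 2026.

\bibitem{Gen26}
S.~Genaim.
Deciding the existence of multiphase-linear ranking functions for affine
loops.
arXiv:2612.22710, 2026.

\bibitem{HLP52}
G.~H. Hardy, J.~E. Littlewood, and G.~P\'olya.
\emph{Inequalities}.
Cambridge University Press, second edition, 1952.

\bibitem{KOW26}
T.~Karimov, J.~Ouaknine, and J.~Worrell.
Termination is decidable for linear constraint loops over the reals.
arXiv:2612.11770, 2026.

\bibitem{LH15}
J.~Leike and M.~Heizmann.
Ranking templates for linear loops.
\emph{Logical Methods in Computer Science}, 11(1), 2015.

\bibitem{Sch86}
A.~Schrijver.
\emph{Theory of Linear and Integer Programming}.
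Wiley, 1986.

\bibitem{Urb13}
C.~Urban.
The abstract domain of segmented ranking functions.
In \emph{SAS}, 2013.

\bibitem{ZZG26}
Y.~Zhao, T.~Zhao, and T.~Gan.
On the termination of linear constraint loops.
arXiv:2612.20477, 2026.

\end{thebibliography}

\end{document}
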